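# Distributionally Robust RLHF with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust RLHF tunes a model against the worst distribution in a total variation ball around its training distribution. For linear rewards and log-linear policies, Mandal, Sasnauskas and Radanović stated sample bounds of order $\varepsilon^{-4}$. Their bound for policy optimization also carries a factor $\nu^{-2}$, where $\nu$ is the smallest probability of a prompt, and it needs several conditions on the iterates. We remove these conditions and show that $\tilde O(1/\nu+1/\varepsilon^2)$ prompts suffice to come within $\varepsilon$ of the global robust optimum. This holds for any misspecification, dimension and number of responses, and we prove a matching lower bound. The running time is exponential only in the policy norm and the inverse normalized accuracy, with an exponent that is optimal up to a logarithm under the exponential time hypothesis. Under mild misspecification and a non-degenerate Fisher matrix, a natural policy gradient method needs only $O(\log(1/\varepsilon))$ iterations and $\tilde O(1/\nu+1/\varepsilon)$ prompts. For robust reward estimation and robust DPO with Bradley–Terry labels, we obtain the rate $\tilde\Theta(1/\nu+\min\{1/\varepsilon^2,1/(\nu\varepsilon)\})$.

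## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then optimizes a policy against it [CLB+17]. Direct preference optimization (DPO) merges the two steps [RSM+23]. Both optimize an average over the training data, and this average can be a poor guide once the prompts change.

Mandal, Sasnauskas and Radanović [MSR25] proposed to optimize the worst case over a total variation (TV) ball instead. Their algorithms reweight each minibatch before taking a gradient step. They state a total of $\tilde O(1/\varepsilon^4)$ samples for each of reward estimation, policy optimization and DPO.

Policy optimization is the hardest of the three, because its objective is neither smooth nor concave. Their Theorem 2 treats it under concentrability, a non-degenerate Fisher matrix along the iterates, a small KL coefficient, and a lower bound $q_{\min}$ on the worst-case weights. The required batch size scales as $1/(q_{\min}^2\nu^2\varepsilon^4)$. We ask two questions.

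> *How many samples does **distributionally robust RLHF** need? When can its **global optimum** be computed efficiently?*

### 1.1 Our Contributions

Below, $B$ bounds the norm of the policy parameter, $H$ bounds the regularized reward, and $\delta$ is the failure probability.

- **Robust Policy Optimization.** Our main result (Theorem 2) drops all four conditions above. It finds a globally $\varepsilon$-optimal log-linear policy from
$$O\Big(\frac1\nu\log\frac1{\nu\delta}+\frac{H^2(\min\{B^2,1/\nu\}+\log(1/\delta))}{\varepsilon^2}\Big)$$
prompts, using $2^{\tilde O(B^2H/\varepsilon)}$ policy gradient iterations.
- **Robust Natural Policy Gradient.** Under mild misspecification and a non-degenerate Fisher matrix, we obtain last-iterate linear convergence at a universal rate and with no error floor. The method uses $\tilde O(1/\nu+1/\varepsilon)$ prompts (Theorem 3).
- **Robust Reward Estimation and DPO.** We show that $\tilde O(1/\nu+\min\{1/\varepsilon^2,1/(\nu\varepsilon)\})$ comparisons suffice, with no assumption on the feature covariance (Theorems 1 and 4).
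- **Lower Bounds.** These rates are tight (Theorem 5). The exponential iteration count of Theorem 2 is also necessary under the randomized exponential time hypothesis (ETH), even with concentrability and a non-degenerate Fisher matrix (Theorem 6).

### 1.2 Related Work

The closest work is [MSR25], whose objectives and model classes we keep. Xu et al. [XVP+25] study robust DPO for Wasserstein and KL balls, and prove a parameter error of $O(n^{-1/4})$ under a coverage condition. Later papers consider other uncertainty models [KVTT25, WLB26, JY26]. We know of no later improvement of the guarantees in [MSR25].

For convex losses, Levy et al. [LCDS20] optimize the conditional value-at-risk (CVaR) at level $\alpha$ with $\tilde O(1/(\alpha\varepsilon^2))$ samples. A TV-robust loss is a mixture of a CVaR and a maximum [KSW24, Proposition 6.13]. Treating the maximum as a CVaR at level $\nu$ gives the product $1/(\nu\varepsilon^2)$, whereas our bounds are additive and cover non-convex policy optimization. Li [Li26] showed that estimating a single TV-robust expectation can take $\Omega(1/\nu)$ samples. Our lower bounds carry this rare-event argument over to optimization.

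Without robustness, entropy-regularized natural policy gradient (NPG) converges linearly up to an approximation error [CHS24]. KL regularization also gives $1/\varepsilon$ rates when a realizable reward is learned and the policy is unrestricted [ZYGZ24]. In our policy problem the reward is given, the prompt distribution is unknown, and the output must lie in the class.

Several of our tools adapt known ideas. Lemma 1 is the usual Rademacher analysis of CVaR [LPS20], and Lemma 2 is a localization argument in the spirit of [BBM05]. Lemma 3 builds on Gaussian PAC-Bayes bounds [LS02, KST08]; see [LCG26] for another use of smoothness to derandomize them. Algorithm 2 is analyzed with the perceptron potential, and similar exponential running times arise in proper learning of halfspaces with a margin [BS00, DKM19]. Algorithm 3 combines fully composite models [DN21] with Hessian stability [KSJ18].

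## 2 Preliminaries

Let $P$ be the source distribution. Its points are prompts in policy optimization, and comparisons $(x,y^+,y^-)$ in reward estimation and DPO. Every point of its support $X$ has probability at least $\nu$, so $|X|\le1/\nu$. Let $\mathcal U(P)$ be the set of distributions on the support of $P$ within TV distance $\rho\in[0,1]$ of $P$, and put
$$\mathcal R_P(f)=\min_{Q\in\mathcal U(P)}\mathbb E_Qf .$$

The learner knows neither $P$ nor $X$. It receives $n$ independent samples, with empirical distribution $\hat P$. Response sets are finite and may depend on the prompt. As in Algorithm 2 of [MSR25], the learner can compute expectations over the responses to a sampled prompt.

We write $\mathcal Q_n$ for the probability vectors on $[n]$ within TV distance $\rho$ of uniform, so that $\mathcal R_{\hat P}(f)=\min_{q\in\mathcal Q_n}\sum_iq_if(x_i)$. A parameter is *$\varepsilon$-optimal* if its robust objective under $P$ is within $\varepsilon$ of the best in the parameter set. The letters $C,c$ denote positive universal constants, and $\Pi$ denotes Euclidean projection. Finally,
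$$\sigma(t)=\frac1{1+e^{-t}},\qquad \ell(t)=-\log\sigma(t),\qquad n_0=\frac8\nu\log\frac4{\nu\delta}.$$

## 3 Robust RLHF

For reward estimation, let $z=\phi(x,y^+)-\phi(x,y^-)$ be the feature difference of a comparison. The goal is to minimize
$$\ell_{\rm TV}(\omega)=\max_{Q\in\mathcal U(P)}\mathbb E_Q\,\ell(\omega^\top z)\quad\text{over }\mathcal W=\{\omega:\|\omega\|\le F\}.\tag{1}$$

For policy optimization, let $\pi_\theta(y|x)\propto\exp(\theta^\top\psi(x,y))$. Given a reward $r$, a reference policy $\pi_{\rm ref}$ and $\beta\ge0$, define
$$v(\theta;x,y)=r(x,y)-\beta\log\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)},\qquad v(\theta;x)=\mathbb E_{y\sim\pi_\theta(\cdot|x)}v(\theta;x,y).$$
The goal is to maximize
$$v_{\rm TV}(\theta)=\mathcal R_P(v(\theta;\cdot))\quad\text{over }\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}.\tag{2}$$
We write $s_\theta(x,y)=\nabla_\theta\log\pi_\theta(y|x)$ for the score and $G(\theta|x)=\mathbb E_{y\sim\pi_\theta}[s_\theta s_\theta^\top]$ for the Fisher matrix.

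Each of our algorithms draws one batch of size $n$ and reuses it. Apart from this, Algorithm 1 is the method of [MSR25].

> **Algorithm 1: Robust Reward Estimation**
> 1. Set $\omega_1=0$ and $\eta=F/(2\sqrt T)$.
> 2. For $t=1,\dots,T$, take $q\in\arg\max_{q\in\mathcal Q_n}\sum_iq_i\ell(\omega_t^\top z_i)$ and set $\omega_{t+1}=\Pi_{\mathcal W}\big(\omega_t-\eta\sum_iq_i\ell'(\omega_t^\top z_i)z_i\big)$.
> 3. Return $\frac1T\sum_{t\le T}\omega_t$.

Gradient steps alone can stall at a local optimum of (2). Algorithm 2 therefore makes occasional random jumps along the score of a sampled response.

> **Algorithm 2: Robust Policy Gradient with Jumps**
>
> Set $\gamma=\varepsilon/(2H)$. Make $S$ independent runs from $\theta=0$, each repeating the following $T$ times.
> 1. Take $q\in\arg\min_{q\in\mathcal Q_n}\sum_iq_iv(\theta;x_i)$.
> 2. With probability $1-\gamma/2$, set $\theta\leftarrow\Pi_\Theta\big(\theta+\frac\gamma{2H}\sum_iq_i\nabla v(\theta;x_i)\big)$.
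> 3. Otherwise draw $i\sim q$, $y\sim\pi_\theta(\cdot|x_i)$, and an independent $\xi$ with density $e^{-|\xi|}/2$. Set $\theta\leftarrow\Pi_\Theta(\theta+\xi s_\theta(x_i,y))$.
>
> Return the visited point with the largest $\mathcal R_{\hat P}(v(\theta;\cdot))$.

Algorithm 3 is meant for mildly misspecified problems.

> **Algorithm 3: Robust NPG with Look-Ahead Weights**
> 1. Set $\theta_1=\Pi_\Theta\big(\beta^{-1}(\sum_iG(0|x_i))^\dagger\sum_i\nabla v(0;x_i)\big)$ and $\mathcal K=\{\theta\in\Theta:\|\theta-\theta_1\|\le5\kappa\}$.
> 2. For $t=1,\dots,T$, take $\theta_{t+1}\in\arg\max_{\theta\in\mathcal K}\min_{q\in\mathcal Q_n}\sum_iq_im_t(\theta;x_i)$, where
> $$m_t(\theta_t+D;x)=v(\theta_t;x)+\nabla v(\theta_t;x)^\top D-\beta D^\top G(\theta_t|x)D.$$
> 3. Return $\theta_{T+1}$.

Each step of Algorithm 3 is a convex program. When the constraint is inactive, it is a weighted NPG step of size $1/(2\beta)$. The difference from [MSR25] is that the weights come from a saddle point, so they anticipate the step.

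### 3.1 Analysis

#### 3.1.1 Robust Reward Estimation

**Assumption 1 (Linear rewards).** We have $\|\phi(x,y)\|\le1$, and $r^\star=\phi^\top\omega$ for some $\omega\in\mathcal W$. Given a prompt and two responses, $y$ is preferred to $y'$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$.

**Theorem 1.** *Under Assumption 1, let $T=\lceil16F^2/\varepsilon^2\rceil$ and*
$$n\ge n_0+C\min\Big\{\frac{F^2\log(2/\delta)}{\varepsilon^2},\ \frac{e^{4F}(\log^3(2/\nu)+\log(2/\delta))}{\nu\varepsilon}\Big\}.$$
*Then Algorithm 1 returns an $\varepsilon$-optimal parameter with probability at least $1-\delta$.*

The proof is in Appendix A.1. The fast rate comes from the fact that every pair occurs in both orders. The adversary discards correctly ranked comparisons first, and the wrongly ranked ones keep the loss curved.

Theorems 1 and 3 of [MSR25] contain no $\nu$. Theorem 5(a) shows that they cannot hold in that form. The gap is in their Lemma 1, which bounds the $L^2$ norm of a density on $[0,1]$ by its $L^1$ norm.

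#### 3.1.2 Robust Policy Optimization

**Assumption 2 (Bounded features and rewards).** We have $\|\psi(x,y)\|\le1$, $B\ge1$, $r(x,y)\in[0,R]$, and $|\log(\pi_{\rm ref}(y|x)/\pi_{\rm ref}(y'|x))|\le J$.

Put $H=R+\beta(J+2B)$, so that $|v(\theta;x,y)|\le H$ on $\Theta$. A reference policy in the class has $J\le2B$. The condition on $\beta$ in [MSR25] then gives $H=O(R)$.

**Theorem 2 (Main result).** *Under Assumption 2, let $\varepsilon\le H$ and*
$$n\ge n_0+C\,\frac{H^2(\min\{B^2,1/\nu\}+\log(2/\delta))}{\varepsilon^2}.$$
*Run Algorithm 2 with $T=\lceil129B^2/\gamma^2\rceil$ and $S=\lceil(2/\gamma)^{CB^2/\gamma}\log(4/\delta)\rceil$. With probability at least $1-\delta$, its output $\theta_{\rm out}$ satisfies*
$$\max_{\theta\in\Theta}v_{\rm TV}(\theta)-v_{\rm TV}(\theta_{\rm out})\le\varepsilon.$$
*With at most $|Y|$ responses per prompt, each iteration takes $O(n|Y|d+n\log n)$ arithmetic operations.*

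Theorem 2 replaces $\nu^{-2}\varepsilon^{-4}$ by $\nu^{-1}+\varepsilon^{-2}$, up to logarithms. Removing $q_{\min}$ matters too. Since $q_{\min}\le1/n$, a requirement of the form $n\gtrsim1/(q_{\min}^2\varepsilon^4)$ cannot be met for small $\varepsilon$.

The proof, in Appendix A.2, has two parts. First, the value extends to a function on $\mathbb R^d$ with bounded Laplacian, which yields a Rademacher bound free of $d$ and $|Y|$. Second, at every suboptimal point, either the gradient step or a jump approaches the optimum with a probability that we can bound from below.

Linear convergence needs more structure.

**Assumption 3 (Mild misspecification).** We have $\beta>0$, and there are $\theta^\circ\in\Theta$, $\lambda>0$ and $\kappa\in(0,1/100]$ such that:

1. $\mathbb E_PG(0|x)\succeq\lambda I$, and $\mathbb E_QG(\theta^\circ|x)\succeq\lambda I$ for all $Q\in\mathcal U(P)$.
2. $v(\theta^\circ;x,y)=v_0(x)+\mathrm{err}(x,y)$ for some function $v_0$, with $|\mathrm{err}|\le\kappa\beta\sqrt\lambda$.

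The second condition says that the logits of the unrestricted optimal policy are within $\kappa\sqrt\lambda$ of a member of the class. This tolerance does not shrink with $\varepsilon$.

**Theorem 3.** *Under Assumptions 2 and 3, let $T\ge4\log(\beta/\varepsilon)$ and*
$$n\ge n_0+C\,\frac{\beta\kappa^2(d+\log(2/\delta))}{\lambda\varepsilon}.$$
*Then the last iterate of Algorithm 3 is $\varepsilon$-optimal over all of $\Theta$ with probability at least $1-\delta$.*

The proof is in Appendix A.3. The first step lands in a region that contains the global optimum, and on which every $v(\cdot;x)$ is concave. Each later step multiplies the empirical gap by at most $3/4$.

## 4 Robust Direct Preference Optimization

Robust DPO minimizes
$$\max_{Q\in\mathcal U(P)}\mathbb E_Q\,\ell\Big(\beta\log\frac{\pi_\theta(y^+|x)}{\pi_{\rm ref}(y^+|x)}-\beta\log\frac{\pi_\theta(y^-|x)}{\pi_{\rm ref}(y^-|x)}\Big)$$
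over $\Theta$, for $\beta>0$. We run Algorithm 1 on this loss with step size $B/(2\beta\sqrt T)$.

**Theorem 4.** *Let $\psi$ and $\pi_{\rm ref}$ be as in Assumption 2, and let $T=\lceil16\beta^2B^2/\varepsilon^2\rceil$. The output is $\varepsilon$-optimal with probability at least $1-\delta$ if*
$$n\ge n_0+C\beta^2(B+J)^2\log(2/\delta)/\varepsilon^2.$$
*Suppose also that $\pi_{\rm ref}$ is in the class, and that the labels follow a Bradley–Terry model with $|r^\star|\le F$. Then it suffices that*
$$n\ge n_0+Ce^{2F+4\beta B}(\log^3(2/\nu)+\log(2/\delta))/(\nu\varepsilon).$$

The proof is in Appendix A.1.

## 5 Lower Bounds

**Theorem 5.** *Let $0<\rho\le1/20$, $\nu\le\rho/40$ and $\delta\le1/16$. Consider a learner that uses $n$ samples and is $\varepsilon$-optimal with probability $1-\delta$ on every instance of the given kind. In (a) and (b) the dimension is unrestricted.*

*(a) For reward estimation under Assumption 1, with $F=2$ and $\varepsilon\le c\rho$,*
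$$n\ge c\Big(\frac1\nu+\min\Big\{\frac1{\varepsilon^2},\frac1{\nu\varepsilon}\Big\}\Big).$$
*The same holds for DPO with $\beta=1$, $B=2$ and uniform $\pi_{\rm ref}$.*

*(b) For policy optimization under Assumption 2, with uniform $\pi_{\rm ref}$, $\beta\le R/32$ and $\varepsilon\le c\rho R$,*
$$n\ge c\Big(\frac1\nu\log\frac{\min\{\rho/\nu,\ \rho RB/\varepsilon\}}\delta+\frac{R^2(\min\{B^2,1/\nu\}+\log(1/\delta))}{\varepsilon^2}\Big).$$

*(c) Under Assumptions 2 and 3, with $d=1$, $R=3\beta$, $\lambda=1/20$ and $\varepsilon\le c\beta\kappa^2$, we have $n\ge c\beta\kappa^2\log(1/\delta)/\varepsilon$.*

Fix $\rho$ and suppose $\beta B=O(R)$. Then part (b) matches Theorem 2 except for the argument of the first logarithm. It matches up to a constant once, for example, $\varepsilon\le c\rho R\nu^{1/4}$.

**Theorem 6.** *Let $0<\rho\le1/4$ and $0\le\beta\le\rho/128$. Take a not-all-equal 3-SAT formula with $d$ variables and $M$ clauses, and any $B\in[1,\sqrt d]$. One can construct in polynomial time an instance of (2) with $R=1$, $J=0$ and $\nu=\rho/M$ that has the following property for $\varepsilon=\rho B^2/(256d)$. If the formula is satisfiable, then the signs of every $\varepsilon$-optimal $\theta$ satisfy it.*

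*For $B=1$, all ratios $\pi_\theta/\pi_{\theta'}$ are at most $e^4$, and $\mathbb E_QG(\theta|x)\succeq I/(2e^2d)$ for all $Q\in\mathcal U(P)$ and $\theta\in\Theta$.*

Hence no algorithm runs in time polynomial in the instance size and $1/\varepsilon$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under randomized ETH, not-all-equal 3-SAT has no $2^{o(d)}$-time algorithm, by the sparsification lemma [IPZ01] and the standard linear-size reduction. For fixed $\rho$, this rules out time $2^{o(B^2/\varepsilon)}$ times a polynomial in the instance size. Taking $\beta\le1/B$ gives $H\le3$, so the exponent in Theorem 2 is optimal up to a logarithm. Both theorems are proved in Appendix A.4.

## 6 Conclusion

In robust policy optimization, TV robustness adds to the sample size only the cost of seeing every prompt. Misspecification has a larger effect. When it is mild and the Fisher matrix is non-degenerate, the rate is $1/\varepsilon$ and convergence is linear. In general the rate is $1/\varepsilon^2$ and the problem is NP-hard.

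The logarithms and the factor $e^{4F}$ in Theorem 1 may not be sharp. We also do not know the best dependence on $d$ and $\lambda$ in Theorem 3. Our algorithms process the whole batch at every step and use exact expectations over responses, and it would be useful to relax both.

## A Missing Proofs

We first treat a general family $f_\theta:X\to\mathbb R$. Write $V(\theta)=\mathcal R_P(f_\theta)$ and $\hat V(\theta)=\mathcal R_{\hat P}(f_\theta)$.

A distribution lies in $\mathcal U(P)$ exactly when it has the form $w+\rho Q'$, where $0\le w\le P$, $\|w\|_1=1-\rho$, and $Q'$ is a distribution on the support of $P$. This gives the known formula
$$\mathcal R_P(f)=\rho\min_{\operatorname{supp}P}f+L_P(f),\qquad L_P(f)=\min_w\langle w,f\rangle=\max_\tau\{(1-\rho)\tau-\mathbb E_P(\tau-f)_+\}.\tag{3}$$
An optimal $w$ fills the points greedily in increasing order of $f$, and an optimal $\tau$ lies in the range of $f$.

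Let $\mathcal E$ be the event that $\hat P\ge P/2$ pointwise. For $n\ge n_0$, the Chernoff bound gives $\Pr(\mathcal E^c)\le\nu^{-1}e^{-n\nu/8}\le\delta/4$. On $\mathcal E$ the two supports agree, so
$$\hat V(\theta)-V(\theta)=W(f_\theta),\qquad W(f):=L_{\hat P}(f)-L_P(f).$$
Let $\mathfrak R_n=\mathbb E\sup_\theta\frac1n\sum_i\epsilon_if_\theta(x_i)$, where the $\epsilon_i$ are independent uniform signs.

**Lemma 1.** *If $|f_\theta|\le M$ for all $\theta$, then $\mathfrak R_n\le M/\sqrt{\nu n}$, and with probability at least $1-\delta/4$,*
$$\sup_\theta|W(f_\theta)|\le2\mathfrak R_n+CM\sqrt{\log(2/\delta)/n}.$$

*Proof.* Grouping equal samples gives $\mathfrak R_n\le\frac Mn\sum_x\sqrt{nP(x)}\le M\sqrt{|X|/n}$.

By (3), $|W(f_\theta)|\le\sup_{|\tau|\le M}|(\mathbb E_{\hat P}-\mathbb E_P)(\tau-f_\theta)_+|$. The functions $(\tau-f_\theta)_+$ take values in $[0,2M]$. By contraction, their Rademacher complexity is at most $\mathfrak R_n+M/\sqrt n$. Apply symmetrization and McDiarmid's inequality to each sign of the deviation. ∎

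**Lemma 2.** *Let each $f_\theta(x)$ be continuous and concave in $\theta$ on a compact convex set, on which $\theta^\star$ maximizes $V$. Give $\mathcal F=\{f_\theta:V(\theta)\ge V(\theta^\star)-\varepsilon\}$ the sup norm. Let $N(t)$ be its covering number and $\mathcal I=\int_0^\infty\sqrt{\log N(t)}\,dt$. Suppose*
$$n\ge n_0+C\big(\mathcal I^2+\operatorname{diam}(\mathcal F)^2\log(2/\delta)\big)/\varepsilon^2 .$$
*Then with probability at least $1-\delta$, every $\theta$ with $\hat V(\theta)\ge\hat V(\theta^\star)-\varepsilon/2$ has $V(\theta)\ge V(\theta^\star)-\varepsilon$.*

*Proof.* Fix an ordering of $X$. The greedy weights of a distribution $P'$ are $w_{P'}=\chi_{P'}P'$, where $\chi_{P'}=(1,\dots,1,a,0,\dots,0)$ with $a\in[0,1]$ and $\langle\chi_{P'},P'\rangle=1-\rho$. Any two vectors of this shape are comparable. Hence $(\chi_{P''}-\chi_{P'})P''$ has constant sign, and
$$w_{P''}-w_{P'}=\chi_{P'}(P''-P')+\mathrm{rem},\qquad\|\mathrm{rem}\|_1=|\langle\chi_{P'},P''-P'\rangle|.$$
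For $(P',P'')=(P,\hat P)$ the first term has mean zero. Therefore
$$\|w_{P''}-w_{P'}\|_1\le2\|P''-P'\|_1,\qquad\|\mathbb Ew_{\hat P}-w_P\|_1\le\frac1{2\sqrt n}.\tag{4}$$

Now fix $f,f'$. The segment between them splits into finitely many pieces, on each of which one ordering sorts the function. Let the pieces have relative lengths $t_j$ and greedy weights $w^j$. The pieces do not depend on the distribution, and for every $P'$,
$$L_{P'}(f)-L_{P'}(f')=\sum_jt_j\langle w^j_{P'},f-f'\rangle .$$
By (4), the mean of $W(f)-W(f')$ is at most $\|f-f'\|_\infty/(2\sqrt n)$ in absolute value. Also, replacing one sample changes it by at most $4\|f-f'\|_\infty/n$. By McDiarmid's inequality, its sub-Gaussian norm is at most $C\|f-f'\|_\infty/\sqrt n$.

For a process with such increments, Dudley's tail bound [Ver18, Theorem 8.1.6] states that with probability at least $1-2e^{-u^2}$,
$$\sup_{f,f'\in\mathcal F}|W(f)-W(f')|\le C(\mathcal I+u\operatorname{diam}\mathcal F)/\sqrt n .$$
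So with probability at least $1-\delta$, the event $\mathcal E$ holds and this supremum is below $\varepsilon/2$.

Suppose that some $\theta$ then violates the conclusion. Choose $\theta'$ between $\theta^\star$ and $\theta$ with $V(\theta')=V(\theta^\star)-\varepsilon$. Concavity gives $\hat V(\theta')\ge\hat V(\theta^\star)-\varepsilon/2$. Thus $W(f_{\theta'})-W(f_{\theta^\star})\ge\varepsilon/2$, a contradiction. ∎

### A.1 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* Take $f_\omega=\log2-\ell(\omega^\top z)$. Algorithm 1 is projected subgradient descent on the convex function $-\hat V$, with subgradients of norm at most $2$. Its empirical error is at most $2F/\sqrt T\le\varepsilon/2$.

We have $|f_\omega|\le2F$, and contraction gives $\mathfrak R_n\le2F/\sqrt n$. Under the first sample bound, Lemma 1 gives $\sup|\hat V-V|\le\varepsilon/4$, which suffices.

For the second bound, write $\|u\|_P^2=\mathbb E_P(u^\top z)^2$. We claim that some minimizer $\omega^\star$ of (1) satisfies
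$$\ell_{\rm TV}(\omega)-\ell_{\rm TV}(\omega^\star)\ge\frac{e^{-4F}}{16}\|\omega-\omega^\star\|_P^2\quad\text{for all }\omega\in\mathcal W.\tag{5}$$

Note that $\ell''\ge e^{-2F}/4$ on $[-2F,2F]$. A comparison and its reverse have opposite $z$, and each has at least a fraction $p_0=e^{-2F}/2$ of their joint mass. So for all $u,\omega$,
$$\mathbb E_P\big[(u^\top z)^2\mathbf 1\{\omega^\top z\le0\}\big]\ge p_0\|u\|_P^2.\tag{6}$$

Let $Q$ be worst-case for $\omega$, and suppose $Q(\omega^\top z>0)>0$. Then $Q\ge P$ on $\{\omega^\top z\le0\}$. Otherwise we could move a little mass from a point of positive margin to a point of this set where $Q<P$. That would raise the loss without raising the TV distance. By (6),
$$Q(\omega^\top z>0)>0\ \Longrightarrow\ \mathbb E_Q(u^\top z)^2\ge p_0\|u\|_P^2\ \text{ for all }u.\tag{7}$$

*Case 1: $\min\ell_{\rm TV}<\log2$.* Take a saddle point $(\omega^\star,Q^\star)$ of (1). Since the value is below $\log 2$, $Q^\star$ charges a positive margin, and (7) applies. Also $\omega^\star$ minimizes $\mathbb E_{Q^\star}\ell(\omega^\top z)$ on $\mathcal W$. By Taylor's theorem, the left side of (5) is at least $\frac{e^{-2F}}8\mathbb E_{Q^\star}((\omega-\omega^\star)^\top z)^2$. This gives (5).

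*Case 2: $\min\ell_{\rm TV}=\log2$.* Take $\omega^\star=0$, and let $Q$ be the greedy worst case for $\omega$. It depends only on the order of the margins, so it is worst-case for every $t\omega$ with $t\in[0,1]$. Thus $\mathbb E_Q\ell(t\omega^\top z)$ is minimized over $[0,1]$ at $t=0$, and the left side of (5) is at least $\frac{e^{-2F}}8\mathbb E_Q(\omega^\top z)^2$.

If (7) applies, we are done. If not, then $\rho\ge P(\omega^\top z>0)$. The distribution $Q$ puts mass at least $\rho$ on the smallest margin, which equals $-\max_X|\omega^\top z|$ by reversal. Hence
$$\mathbb E_Q(\omega^\top z)^2\ge P(\omega^\top z>0)\max_X(\omega^\top z)^2\ge p_0\|\omega\|_P^2,$$
by (6) applied to $-\omega$. This proves (5).

By (5), for $\varepsilon$-optimal $\omega$ the vector $((\omega-\omega^\star)^\top z)_{X}$ has Euclidean norm at most $a=4e^{2F}\sqrt{\varepsilon/\nu}$. Round its coordinates toward zero to multiples of $t\le a$. The resulting integer multipliers have $\ell_1$ norm at most $a^2/t^2$. So the number of outcomes is at most
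$$\min\big\{(2|X|+1)^{a^2/t^2},\ (3a/t)^{|X|}\big\}.$$
Use the first count for $t\ge a/\sqrt{|X|}$ and the second for smaller $t$. Since $\ell$ is $1$-Lipschitz, we get $\mathcal I\le Ca\log^{3/2}(2/\nu)$ and $\operatorname{diam}\mathcal F\le2a$. Lemma 2 completes the proof. ∎

*Proof of Theorem 4.* The DPO margin is affine in $\theta$. Its slope has norm at most $2\beta$, and its absolute value is at most $\beta(2B+J)$. So the empirical error is at most $2\beta B/\sqrt T\le\varepsilon/2$, and $\mathfrak R_n\le2\beta B/\sqrt n$. Lemma 1 gives the first claim.

If $\pi_{\rm ref}=\pi_{\theta_{\rm ref}}$, substitute $\omega=\beta(\theta-\theta_{\rm ref})$. We obtain problem (1) on a compact convex set containing $0$, with margins bounded by $4\beta B$. The proof of (5) applies with the same $p_0$ and with $\ell''\ge e^{-4\beta B}/4$. The rest is unchanged. ∎

### A.2 Proof of Theorem 2

Fix a prompt. Write $\mathbb E_\theta$ for expectation over $y\sim\pi_\theta$, $s=\psi-\mathbb E_\theta\psi$ for the score, and $A=v(\theta;x,y)-v(\theta;x)$. Then $\|s\|\le2$ and $\mathbb E_\theta\|s\|^2\le1$. From $\nabla\pi_\theta=\pi_\theta s$ and $\nabla^2\pi_\theta=\pi_\theta(ss^\top-G)$ we get
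$$\nabla v(\theta;x)=\mathbb E_\theta[sA],\qquad\nabla^2v(\theta;x)=\mathbb E_\theta[ss^\top(A-\beta)].\tag{8}$$
Let $\Delta$ denote the Laplacian in $\theta$.

**Lemma 3.** *Let $f_1,\dots,f_n\in C^2(\mathbb R^d)$ be bounded, with bounded first and second derivatives. If $|f_i-\frac12\Delta f_i|\le M$ for all $i$, then*
$$\mathbb E\sup_{\|\theta\|\le B}\frac1n\sum_i\epsilon_if_i(\theta)\le MB\sqrt{\pi/n}.$$

*Proof.* Put $h_i=f_i-\frac12\Delta f_i$. By the heat equation, the $t$-derivative of $e^{-t}\mathbb E_{N(\theta,tI)}f_i$ is $-e^{-t}\mathbb E_{N(\theta,tI)}h_i$. Hence
$$f_i(\theta)=\int_0^\infty e^{-t}\,\mathbb E_{N(\theta,tI)}h_i\,dt .$$
Let $h=\frac1n\sum_i\epsilon_ih_i$. For $\alpha>0$ and $\|\theta\|\le B$, the Donsker–Varadhan inequality gives
$$\mathbb E_{N(\theta,tI)}h\le\frac1\alpha\Big(\frac{B^2}{2t}+\log\mathbb E_{N(0,tI)}e^{\alpha h}\Big).$$
The right side does not depend on $\theta$. By Jensen's inequality and Hoeffding's lemma, its mean over the signs is at most $\frac{B^2}{2t\alpha}+\frac{\alpha M^2}{2n}$. The best $\alpha$ gives $MB/\sqrt{tn}$. Finally, $\int_0^\infty e^{-t}t^{-1/2}dt=\sqrt\pi$. ∎

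**Lemma 4.** *The class $\{v(\theta;\cdot):\theta\in\Theta\}$ has $\mathfrak R_n\le CHB/\sqrt n$.*

*Proof.* Fix a prompt with response set $Y$. Write $v(\theta;x)=\mathbb E_\theta\tilde r-\beta K(\theta)$, where
$$\tilde r=r+\beta\log(|Y|\pi_{\rm ref}),\qquad K=\mathbb E_\theta l,\qquad l=\log(|Y|\pi_\theta).$$
We have $|\tilde r|\le H$. So (8), with reward $\tilde r$ and no regularization, gives $|\Delta\mathbb E_\theta\tilde r|\le2H$ on all of $\mathbb R^d$.

The function $K\ge0$ is the KL divergence to the uniform policy. Since $w\log(1/w)\le1/e$, we have $\mathbb E_\theta(-l)_+\le1/e$. Therefore $\mathbb E_\theta|l-K|=2\mathbb E_\theta(K-l)_+\le2K+1$. Apply (8) with zero reward, uniform reference and $\beta=1$ to get
$$\|\nabla K\|\le2(2K+1),\qquad|\Delta K|\le1+4(2K+1).$$

Fix a $C^2$ function $\chi$ with $\chi(u)=u$ for $u\le1$ that is constant for $u\ge2$. Put $\tilde K=2B\,\chi(K/(2B))$. On $\Theta$ we have $K\le2B$, so $\tilde K=K$ there. Everywhere $|\tilde K|\le CB$, and
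$$|\Delta\tilde K|=\Big|\chi'\,\Delta K+\frac{\chi''\,\|\nabla K\|^2}{2B}\Big|\le CB,$$
because $B\ge1$ and both derivatives of $\chi$ vanish when $K\ge4B$. Apply Lemma 3 to the functions $\mathbb E_\theta\tilde r-\beta\tilde K$ of the sampled prompts, with $M=CH$. ∎

We turn to the optimization. Condition on the batch, take $f_\theta=v(\theta;\cdot)$, and let $\hat\theta$ maximize $\hat V$ on $\Theta$. Call $\theta$ *good* if $\hat V(\theta)\ge\hat V(\hat\theta)-\gamma H$.

**Lemma 5.** *Let $\Lambda=C\gamma^{-1}\log(2/\gamma)$. If $\theta\in\Theta$ is not good, there is $p\ge\gamma^2/128$ such that, with probability at least $e^{-\Lambda p}$, one iteration reduces $\|\hat\theta-\theta\|^2$ by at least $p$.*

*Proof.* Put $D=\hat\theta-\theta$, $u=D^\top s$ and $\varphi(u)=e^u-1-u\ge0$. For a fixed prompt, $\pi_{\hat\theta}/\pi_\theta=e^u/Z$, where $Z=1+\mathbb E_\theta\varphi(u)$. Hence
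$$v(\hat\theta;x)-v(\theta;x)=\mathbb E_\theta\big[(e^u/Z-1)v(\theta;x,y)\big]-\beta\,\mathrm{KL}(\pi_{\hat\theta}\|\pi_\theta),$$
$$\mathbb E_\theta|e^u/Z-1-u|\le(Z-1)+\mathbb E_\theta\varphi(u)=2\mathbb E_\theta\varphi(u).$$
Let $q$ be the worst-case weights at $\theta$, and $g=\sum_iq_i\nabla v(\theta;x_i)$. Since $\nabla v(\theta;x)=\mathbb E_\theta[s\,v(\theta;x,y)]$, we have $\|g\|\le H$. Averaging over $i\sim q$ and $y\sim\pi_\theta(\cdot|x_i)$ gives
$$\gamma H<\hat V(\hat\theta)-\hat V(\theta)\le\sum_iq_i\big(v(\hat\theta;x_i)-v(\theta;x_i)\big)\le g^\top D+2H\,\mathbb E\varphi(u).$$
Projection cannot increase the distance to $\hat\theta$, so we may ignore it. One of the following cases holds.

*Case 1: $g^\top D\ge\gamma H/2$.* The gradient step reduces $\|D\|^2$ by at least $p=\gamma^2/2-\gamma^2/4=\gamma^2/4$. It is taken with probability $1-\gamma/2\ge e^{-\gamma}\ge e^{-\Lambda p}$.

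*Case 2: $\mathbb E\varphi(u)>\gamma/4$.* Let $a_0=\sqrt\gamma/4$. Since $\varphi(u)\le\varphi(|u|)$ and $\varphi(a_0)\le a_0^2$,
$$\frac\gamma4<\frac\gamma{16}+\int_{a_0}^\infty e^a\Pr(|u|\ge a)\,da .$$
So some $a\ge a_0$ has $\Pr(|u|\ge a)\ge\frac\gamma8e^{-2a}$.

Suppose the algorithm jumps, $|u|\ge a$, $\xi u>0$ and $|\xi|\in[a/8,a/4]$. Then $\|D\|^2$ falls by at least
$$2|\xi|a-4\xi^2\ge p:=a^2/8\ge\gamma/128 .$$
This event has probability at least
$$\frac\gamma2\cdot\frac\gamma8e^{-2a}\cdot\frac a{16}e^{-a/4}\ge\frac{\gamma^{5/2}}{1024}e^{-3a}.$$
Finally, $\log(1024\gamma^{-5/2})\le Cp\gamma^{-1}\log(2/\gamma)$ and $3a=24p/a\le96p/\sqrt\gamma$. So the probability is at least $e^{-\Lambda p}$. ∎

*Proof of Theorem 2.* We claim that if $\|\hat\theta-\theta\|^2<m\gamma^2/128$, then a run from $\theta$ visits a good point within $m$ steps with probability at least $\exp(-\Lambda\|\hat\theta-\theta\|^2)$. The claim is vacuous for $m=0$ and trivial for good $\theta$. Otherwise, Lemma 5 and the claim for $m-1$ give probability at least
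$$e^{-\Lambda p}\exp\big(-\Lambda(\|\hat\theta-\theta\|^2-p)\big),$$
which proves it by induction.

Each run therefore succeeds with probability at least $e^{-\Lambda B^2}$, and all $S$ runs fail with probability at most $\delta/4$. If some run succeeds, the output has empirical error at most $\gamma H=\varepsilon/2$. By Lemmas 1 and 4, $\sup_\Theta|\hat V-V|\le\varepsilon/4$ with probability at least $1-\delta/2$. On both events the output is $\varepsilon$-optimal.

An iteration evaluates $n$ values and gradients and sorts the values, which gives the stated cost. ∎

### A.3 Proof of Theorem 3

Put $\zeta=\kappa\beta\sqrt\lambda$. Since $\lambda\le1$, we have $\zeta\le\kappa\beta$. Assumption 3 gives
$$A=\mathrm{err}-\mathbb E_\theta\,\mathrm{err}-\beta s^\top(\theta-\theta^\circ).\tag{9}$$
Also $\pi_{\theta'}\le e^{2\|\theta-\theta'\|}\pi_\theta$. A variance is a minimum over centers, so
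$$G(\theta'|x)\preceq e^{2\|\theta-\theta'\|}G(\theta|x).\tag{10}$$

*Step 1: the global optimum is near $\theta^\circ$.* Let $\theta^\star$ maximize $V$ on $\Theta$, and put $D=\theta^\star-\theta^\circ$. Let $Q$ be worst-case for $\theta^\circ$, and $\bar K=\mathbb E_Q\mathrm{KL}(\pi_{\theta^\star}\|\pi_{\theta^\circ})$. By the inequalities of Pinsker and Jensen,
$$0\le V(\theta^\star)-V(\theta^\circ)\le\mathbb E_Q[v(\theta^\star;x)-v(\theta^\circ;x)]\le\zeta\sqrt{2\bar K}-\beta\bar K .$$
So $\bar K\le2\kappa^2\lambda$. On the other hand, (10) gives
$$\bar K=\int_0^1t\,D^\top\mathbb E_QG(\theta^\circ+tD|x)D\,dt\ge\lambda\int_0^{\|D\|}ue^{-2u}du .$$
Since $\int_0^{3\kappa}ue^{-2u}du\ge4.5e^{-0.06}\kappa^2>2\kappa^2$, we obtain $\|\theta^\star-\theta^\circ\|\le3\kappa$.

*Step 2: the first iterate is near $\theta^\circ$.* On $\mathcal E$, the matrix $\hat G=\mathbb E_{\hat P}G(0|x)$ satisfies $\hat G\succeq\lambda I/2$. By (8) and (9), $\theta_1=\Pi_\Theta(\theta^\circ+w/\beta)$, where $\hat Gw=\mathbb E_{\hat P}\mathbb E_0[s\cdot\mathrm{err}]$. The Cauchy–Schwarz inequality gives $w^\top\hat Gw\le\zeta(w^\top\hat Gw)^{1/2}$. Hence $\|w\|\le\zeta\sqrt{2/\lambda}$ and $\|\theta_1-\theta^\circ\|\le2\kappa$. It follows that
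$$\theta^\star\in\mathcal K\subseteq\mathcal K^+:=\{\theta\in\Theta:\|\theta-\theta^\circ\|\le7\kappa\}.$$

*Step 3: linear convergence.* On $\mathcal K^+$, (9) gives $|A|\le16\kappa\beta\le0.16\beta$. The factor in (10) is at most $e^{0.28}$ there. So by (8), for all $\theta,\theta'\in\mathcal K^+$,
$$\tfrac\beta2G(\theta|x)\preceq-\nabla^2v(\theta';x)\preceq2\beta G(\theta|x).\tag{11}$$
The right inequality gives $m_t\le v$ on $\mathcal K$. Now put $D=\theta^\star-\theta_t$. The left inequality gives
$$v(\theta^\star;x)\le v(\theta_t;x)+\nabla v(\theta_t;x)^\top D-\tfrac\beta4D^\top G(\theta_t|x)D,$$
which rearranges to $m_t(\theta_t+D/4;x)\ge\frac34v(\theta_t;x)+\frac14v(\theta^\star;x)$.

The functional $\mathcal R_{\hat P}$ is monotone and concave, and $\theta_t+D/4\in\mathcal K$. Therefore
$$\hat V(\theta_{t+1})\ge\mathcal R_{\hat P}(m_t(\theta_{t+1};\cdot))\ge\mathcal R_{\hat P}(m_t(\theta_t+D/4;\cdot))\ge\tfrac34\hat V(\theta_t)+\tfrac14\hat V(\theta^\star).$$
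By (8), each $v(\cdot;x)$ is $16\kappa\beta$-Lipschitz on $\mathcal K^+$. Thus
$$\hat V(\theta^\star)-\hat V(\theta_{T+1})\le80\kappa^2\beta\,(3/4)^T\le\varepsilon/2 .$$

*Step 4: generalization.* Use (11) with $\theta=\theta^\circ$. Every $\mathbb E_Qv(\cdot;x)$ with $Q\in\mathcal U(P)$ is $(\beta\lambda/2)$-strongly concave on $\mathcal K^+$, and hence so is $V$. Its $\varepsilon$-optimal points in $\mathcal K^+$ lie within $a=2\sqrt{\varepsilon/(\beta\lambda)}$ of $\theta^\star$.

Apply Lemma 2 on the deterministic set $\mathcal K^+$. The volumetric covering bound gives $\mathcal I\le C\kappa\beta a\sqrt d$, and $\operatorname{diam}\mathcal F\le32\kappa\beta a$. The condition of the lemma becomes the stated bound on $n$. Its success event includes $\mathcal E$, so Step 3 completes the proof. ∎

### A.4 Proofs of Theorems 5 and 6

**Lemma 6.** *Let $P_0$ and $P_b$, for $b\in\{\pm1\}^k$, satisfy $|P_b/P_0-1|\le\gamma\le1/2$. Fix $a\in(0,1]$ and $\delta\le1/16$. Suppose a learner maps $n$ samples to $m\in[-1,1]^k$, and $\langle b,m\rangle\ge ak$ with probability at least $1-\delta$ under each $P_b$. Then $n\gamma^2\ge c(a^2k+\log(1/\delta))$.*

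*Proof.* Bounding KL by $\chi^2$ gives $\mathrm{KL}(P_b\|P_{-b})\le8\gamma^2$ and $\mathrm{KL}(P_b\|P_0)\le\gamma^2$. The success events for $b$ and $-b$ are disjoint. So the Bretagnolle–Huber inequality gives $8n\gamma^2\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta$.

Now draw $b$ uniformly. If the samples come from $P_0$, Hoeffding's inequality bounds the success probability by $e^{-a^2k/2}$. Data processing then gives $n\gamma^2\ge(1-\delta)a^2k/2-\log2$. The first bound implies $\log2\le4n\gamma^2$, and the claim follows. ∎

*Proof of Theorem 5(a).* Each prompt has two responses with features $\pm u/2$, and the two completions are independent and uniform. An *anchor* prompt has mass $10\rho$ and $u=e_0$, and the true parameter has coordinate $1$ along $e_0$. Thus
$$P(z=e_0)=5\rho\sigma(1)\approx3.655\rho,\qquad P(z=-e_0)=5\rho\sigma(-1)\approx1.345\rho .$$

**The term $1/\nu$.** Work in dimension one. Let $P_0$ put the remaining mass on a prompt with $u=0$. Let $P_1$ move mass $20\nu$ from that prompt to one with $u=2$. All comparisons in either support have mass at least $\nu$. We use $0\le\ell(t)-\log2+t/2\le t^2/8$.

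Under $P_1$ the mean of $z$ lies in $[2.3\rho,2.7\rho]$. Moving mass $\rho$ from $z=1$ to $z=-2$ makes it at most $-0.3\rho$. Hence $\ell_{\rm TV}(\omega)\ge\log2+0.15\rho|\omega|$, with equality at $\omega=0$.

Under $P_0$ every $Q$ in the ball has $\mathbb E_Qz\ge0.3\rho$ and $\mathbb E_Qz^2\le6\rho$. Hence $\ell_{\rm TV}(0.1)\le\log2-0.0075\rho$. Taking $Q=P_0$ gives $\ell_{\rm TV}(\omega)\ge\log2-1.2\rho|\omega|$.

For $\varepsilon\le\rho/2000$, an $\varepsilon$-optimal $\omega$ therefore has $|\omega|\le1/300$ under $P_1$ and $|\omega|>1/300$ under $P_0$. So $1-2\delta\le\mathrm{TV}(P_0^n,P_1^n)\le20\nu n$.

**The second term.** Let $\gamma^2=C\varepsilon\le1/100$ and $k=\lfloor\min\{1/(10\nu),1/\gamma^2\}\rfloor$. Split the non-anchor mass evenly among prompts with $u=e_1,\dots,e_k$. Let $P_b$ have true parameter $(1,\gamma b)$, and let $P_0$ have $(1,0)$. All masses are at least $\nu$, and $|P_b/P_0-1|\le\gamma$.

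Let $Q$ be obtained from $P_b$ by moving mass $\rho$ from $z=e_0$ to $z=-e_0$. The loss under $Q$ is separable. Its minimizer is $(\omega_0,\gamma b)$, where $\omega_0\approx0.124>\gamma$. At this point $e_0$ has the largest margin and $-e_0$ the smallest, so $Q$ is worst-case there. Since $\ell''\ge c$ on $[-2,2]$,
$$\ell_{\rm TV}(\omega)-\min\ell_{\rm TV}\ge\frac ck\sum_{j=1}^k(\omega_j-\gamma b_j)^2 .$$
For $C$ large, an $\varepsilon$-optimal $\omega$ has at most $k/4$ wrong signs. Lemma 6, applied to the sign vector, gives $n\ge ck/\gamma^2$.

For the stated parameters, the DPO objective coincides with (1). ∎

The remaining constructions use a uniform reference policy and responses $y\in\{\pm1\}^3$. A prompt is given by vectors $u_1,u_2,u_3$, with $\psi(x,y)=\frac13\sum_ly_lu_l$. Under $\pi_\theta$ the $y_l$ are independent, with means $\mu_l=\tanh(\theta^\top u_l/3)$. The KL term is $\sum_lh(\mu_l)$, where $h$ is even and $0\le h(\mu)\le\mu^2$.

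We write $m_j=\tanh(\theta_j/3)$ and use $a/4\le\tanh(a/3)\le a/3$ for $a\in[0,1]$. A *constant prompt* has zero features and a constant reward.

*Proof of Theorem 5(b).* **The first term.** Let $k=\lfloor\min\{\rho/\nu,\rho RB/\varepsilon\}\rfloor$ and $a=\min\{1,B/\sqrt k\}$. Since $\varepsilon\le c\rho R$, we have $\rho Ra>16\varepsilon$.

Prompt $(j,\iota)$, for $\iota=\pm1$, has $u_1=e_j$, $u_2=u_3=0$ and reward $R(1+\iota y_1)/2$. Let $P_b$ give mass $\nu$ to each $(j,b_j)$. The remaining mass, which is at least $1-\rho$, goes to a constant prompt with reward $r_0=R/2+Ra/16$.

At $\theta=ab$ every prompt has value at least $r_0$. If $b_j\theta_j\le0$, then prompt $(j,b_j)$ has value at most $R/2$. Putting mass $\rho$ on it and $1-\rho$ on the constant prompt gives $v_{\rm TV}(\theta)\le r_0-\rho Ra/16<r_0-\varepsilon$. So the learner must get every sign right.

Draw $b$ uniformly, and let $U$ count the unseen prompts $(j,b_j)$. The success probability is at most $\mathbb E2^{-U}$. Multinomial counts are negatively associated [JP83], so the expected product of nonnegative increasing functions of distinct counts is at most the product of their expectations. With $p=(1-\nu)^n$, this gives
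$$1-\delta\le(1-p/2)^k\le e^{-kp/2}.$$
Hence $p\le4\delta/k$ and $n\ge\frac1{2\nu}\log\frac k{4\delta}$.

**The second term.** Let $k=\lfloor\min\{B^2,1/(8\nu)\}\rfloor$ and $\gamma=2^{12}\varepsilon/R\le1/2$. Prompt $(j,\iota)$ now has $u_1=u_2=e_j$, $u_3=0$, reward $\frac R2+\frac R8(y_1y_2+\iota y_1)$, and mass $(1+\gamma\iota b_j)/(4k)$. Add two constant prompts of mass $1/4$ each, with rewards $0$ and $R$.

All values lie in $[0,R]$. So a worst-case shift always moves mass $\rho$ between the constant prompts. Therefore $v_{\rm TV}=\text{const}+\frac R{16}\Phi$, where
$$\Phi(\theta)=\frac1k\sum_j\Big(m_j^2-\frac{16\beta}Rh(m_j)+\gamma b_jm_j\Big).$$
Let $\bar m=\frac1k\sum_j|m_j|$. We have $\Phi(\theta)\le2\bar m$ and $\Phi(b)\ge1/32$. So an $\varepsilon$-optimal $\theta$ has $\bar m\ge1/128$.

Changing the signs of $\theta$ to agree with $b$ preserves its norm. It raises $\Phi$ by $\gamma(\bar m-\langle b,m\rangle/k)$, and this gain is at most $16\varepsilon/R=\gamma/256$. Thus $\langle b,m\rangle\ge k/256$, and Lemma 6 gives the claim. ∎

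*Proof of Theorem 5(c).* Let $\zeta=\kappa\beta/\sqrt{20}$ and $\gamma^2=9\beta\varepsilon/\zeta^2\le1/4$. Use the masses of the last construction with $k=1$. Give prompt $\iota$ the vectors $u_1=1$, $u_2=u_3=0$ and the reward $2\beta+\zeta\iota y_1$. The constant prompts have rewards $0$ and $3\beta$.

Each prompt $\iota$ has $G(0|x)=1/9$, and together they keep mass at least $9/20$ under any shift. So Assumption 3 holds with $\theta^\circ=0$. All values lie in $[0,3\beta]$, so
$$v_{\rm TV}(\theta)-v_{\rm TV}(0)=\tfrac12\big(\gamma\zeta bm_1-\beta h(m_1)\big).$$
This is at most $0$ when $bm_1\le0$. At the feasible value $m_1=b\gamma\zeta/(2\beta)$ it is at least $\gamma^2\zeta^2/(8\beta)>\varepsilon$. So the sign of an $\varepsilon$-optimal $\theta$ equals $b$, and Lemma 6 gives $n\ge c\log(1/\delta)/\gamma^2$. ∎

*Proof of Theorem 6.* Let $a=B/\sqrt d$ and $r_0=3/4+a^2/64$. Each clause becomes a prompt of mass $\rho/M$, with $u_l=\pm e_i$ according to its $l$-th literal. Its reward is
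$$\mathbf 1\{y_1,y_2,y_3\text{ are not all equal}\}=\tfrac34-\tfrac14(y_1y_2+y_2y_3+y_1y_3).$$
One further prompt has mass $1-\rho$, constant reward $r_0$, and $2d$ responses with features $\pm e_1,\dots,\pm e_d$.

Let $b\in\{\pm1\}^d$ satisfy the formula, and put $\mu=\tanh(a/3)$. At $\theta=ab$, each clause has value at least $3/4+\mu^2/4-3\beta\mu^2\ge r_0-\beta a^2$. The further prompt has value $r_0-\beta h(\tanh a)\ge r_0-\beta a^2$. Hence $\max v_{\rm TV}\ge r_0-\rho a^2/128$.

Suppose the signs of $\theta$, with ties broken arbitrarily, violate a clause. Its three means are then all nonnegative or all nonpositive, so its value is at most $3/4$. Put mass $\rho$ on this clause and $1-\rho$ on the further prompt. This gives $v_{\rm TV}(\theta)\le r_0-\rho a^2/64$. So the gap is at least $\rho a^2/128=2\varepsilon$.

Finally let $B=1$. Policy ratios are at most $e^{2\|\theta-\theta'\|}\le e^4$. The further prompt has $G(0|x)=I/d$, and it keeps mass at least $1/2$ under every $Q\in\mathcal U(P)$. So (10) gives $\mathbb E_QG(\theta|x)\succeq I/(2e^2d)$. ∎
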